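# Recycled Function Space Sampling: A Square-Root Law for Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) methods based on the probability of optimality (PO) draw new functions from a Gaussian process at every iteration. Reusing old draws looks unsafe, because they have already influenced the design. We show that one pool of $\sqrt T\,\mathrm{polylog}(NT)$ prior draws suffices for $T$ iterations with at most $N$ candidates each. The pool is updated pathwise, and each query minimizes a random linear combination of its members. With high probability, the law of this query matches the exact PO at every iteration and candidate, up to an arbitrarily small constant relative error and an inverse-polynomial additive error. This holds for every kernel and objective, with or without noise, in any dimension. The exponent $1/2$ is sharp for this sampler. On a fixed candidate set, with a normalized model and unit Gaussian noise, a variant that repeats evaluations attains the standard Bayesian and frequentist regret bounds of Thompson sampling with $O(\sqrt{1+\gamma_T}\log^3(NT))$ draws, where $\gamma_T$ is the maximum information gain. For $d$-dimensional linear bandits with polynomially many fixed arms, this lowers the known sufficient ensemble size from $\tilde O(d)$ to $\tilde O(\sqrt d)$.

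## 1 Introduction

BO uses a Gaussian process (GP) surrogate to decide where to evaluate an expensive function. A natural guide is the posterior probability that a candidate is the optimizer. Thompson sampling draws from this distribution, and entropy search tries to concentrate it (Hennig & Schuler, 2012). Non-Replacement Function Space Sampling (NRFS; Anonymous, 2027) takes its mode among unevaluated points.

NRFS pictures the surrogate as a pool of functions, sorted into buckets by their optimizers, and asks how best to estimate the bucket sizes. Its implementation draws 100 to 1000 new functions per iteration. This raises a basic question: *how many functions must an actual, finite pool contain to represent every bucket faithfully throughout a run?*

There are two obstacles. A histogram of optimizers needs about $1/p$ functions to detect a bucket of probability $p$. Also, a retained function stops being a posterior sample, because it helped to choose the points on which it is later conditioned. Analyses of retained ensembles control this dependence with an ensemble size at least linear in the dimension, the number of candidates or the horizon.

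We show that, when the functions are randomly recombined, the answer is the square root of the number of decisions, up to logarithmic factors.

1. A pool of $\tilde O(\sqrt T)$ draws keeps every non-negligible PO accurate for $T$ decisions (Theorem 1). This covers Thompson sampling and a randomized approximation of the NRFS mode.
2. Under the Thompson rule, a pool of size $M$ can collapse within $O(M^2)$ decisions, even with a correct prior. With changing candidate sets it can then incur linear regret (Theorem 2).
3. On a fixed finite candidate set with noisy evaluations, $\tilde O(\sqrt{1+\gamma_T})$ draws give the usual regret bounds of Thompson sampling (Theorem 3).

Here $\tilde O$ hides powers of $\log(NT)$. We count draws from the GP, not linear combinations formed from them. Section 2 gives the setting and earlier work. Section 3 defines the sampler and states the main theorem. Section 4 treats small pools and regret, and Section 5 concludes. Proofs are in the appendix.

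## 2 Background

We minimize $f^*:\mathcal X\to\mathbb R$ over an arbitrary set. The surrogate is a fixed prior $\mathcal{GP}(\mu,k)$ with noise variance $\lambda\ge0$. Decision $t$ selects $x_t$ from a candidate set $\mathcal C_t$ of at most $N\ge2$ points and evaluates it one or more times. Let $X_t$ list the evaluations made before decision $t$. Let $\mu_t$, $k_t$ and $\sigma_t$ be the corresponding posterior mean, covariance and standard deviation. With ties broken in a fixed order, the exact PO is

$$
p_t(x)=\Pr_{h\sim\mathcal{GP}(0,k_t)}\Big(x=\arg\min_{\mathcal C_t}(\mu_t+h)\Big).\tag{1}
$$

Conditioning on the optimizer being unevaluated rescales $p_t$ on $\mathcal C_t\setminus X_t$. Exact NRFS therefore maximizes $p_t$ over that set.

We write $\nu_n$ for the uniform probability measure on the unit sphere of $\mathbb R^n$, and $\nu_F$ for that on the unit sphere of a subspace $F$. The letters $c,C$ denote positive universal constants that may change between occurrences.

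**Related work.** Menet et al. (2025) estimate PO quickly by treating candidates as independent. Retained ensembles were studied by Lu & Van Roy (2017). The Bayesian analysis of Qin et al. (2022) uses an ensemble that grows linearly in $T$, and Lee & Oh (2024) use $O(N\log T)$ members. In $d$-dimensional linear bandits, $O(d\log T)$ members suffice (Janz et al., 2024; Li et al., 2025; Janz et al., 2026). Hwang & Oh (2026) reach $O(d\log d+d\log\log T)$ by occasionally redrawing the ensemble. These dimension-based results also cover infinite action sets, and on the unit ball ensemble sampling needs more than $d/2$ members (Janz et al., 2026). Our bounds depend on $\log N$, so they are consistent with that barrier.

Random recombination of an ensemble is not new. It appears in linear hypermodels (Dwaracherla et al., 2020) and Ensemble++ (Li et al., 2025). Our contribution is to determine how long it stays accurate.

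Square-root savings are familiar in adaptive data analysis and robust sketching, where they come from differential privacy (Dwork et al., 2015; Bassily et al., 2016; Hassidim et al., 2020). The closest result in spirit is that of Blanc (2023), who obtains them from subsampling alone, at a cost polynomial in the number of possible answers. Our dependence on that number is polylogarithmic. It comes from the spherical sampling theorem of Klartag & Regev (2011).

## 3 Recycled Function Space Sampling

### 3.1 Pool estimate of PO

Before the run, draw $f_1,\dots,f_M\sim\mathcal{GP}(0,k)$ independently. Give each $f_j$ its own sequence $e_j$ of independent $\mathcal N(0,\lambda)$ variables. Nothing is redrawn afterwards. The pathwise update (Wilson et al., 2020) gives the residuals

$$
h_{t,j}=f_j-k(\cdot,X_t)\big(k(X_t,X_t)+\lambda I\big)^{+}\big(f_j(X_t)+e_{j,1:|X_t|}\big),
$$

where $+$ denotes the pseudoinverse. For a design fixed in advance, each residual has law $\mathcal{GP}(0,k_t)$. We measure buckets over all unit-norm combinations of the residuals:

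$$
\hat p_t(x)=\nu_M\Big\{u:\ x=\arg\min_{\mathcal C_t}\Big(\mu_t+\sum_{j=1}^M u_jh_{t,j}\Big)\Big\}.\tag{2}
$$

### 3.2 Selection rules

Fix a floor $\eta>0$ and an exponent $\beta\ge1$. Given nonnegative weights $w_t$ on $\mathcal C_t$, not all zero, use fresh randomness to draw $x_t$ from

$$
q_t(x)\propto w_t(x)\big(\hat p_t(x)+\eta\big)^\beta.\tag{3}
$$

The *Thompson rule* draws $x_t$ from $\hat p_t$ itself, by minimizing one random combination. Non-replacement corresponds to $w_t(x)=\mathbf 1\{x\notin X_t\}$. A large $\beta$ approximates the mode, as in the exponential mechanism (McSherry & Talwar, 2007).

Candidate sets, weights, repetition counts and observed values may depend arbitrarily on the selections made so far and on independent external randomness. They may not otherwise depend on the pool. In particular, $f^*$ need not follow the prior.

### 3.3 Block variant

Suppose the candidate set is fixed and the budget is $T$ evaluations. Put

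$$
n_t(x)=\min\{T,\lceil\sigma_t(x)^{-2}\rceil\},
$$

with $n_t(x)=T$ if $\sigma_t(x)=0$. The *block rule* proposes $x\sim\hat p_t$ and accepts it with probability $1/n_t(x)$, proposing again after each rejection. It evaluates the accepted point $n_t(x)$ times, or until the budget ends. This is (3) with $\beta=1$, $w_t=1/n_t$ and no floor.

Repeating a point in inverse proportion to its variance is due to Calandriello et al. (2022). The acceptance step makes the expected number of evaluations given to $x$ proportional to $\hat p_t(x)$.

### 3.4 Theoretical analysis and pool size

**Theorem 1.** *Let $\varepsilon\in(0,1]$, $\eta,\delta\in(0,1/2]$, $S\ge1$ and $L=\log\frac{NS}{\eta\delta}$. Run rule (3) in the setting above with*

$$
M\ \ge\ C\left(\frac{L^3}{\varepsilon^2}+\frac{\beta L^{5/2}\sqrt S}{\varepsilon}\right).
$$

*Then, with probability at least $1-\delta$,*

$$
e^{-\varepsilon}\le\frac{\hat p_t(x)+\eta}{p_t(x)+\eta}\le e^{\varepsilon}
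\qquad\text{for all }t\le S\text{ and }x\in\mathcal C_t.\tag{4}
$$

*If $\beta=1$ and all weights lie in $[w_{\min},1]$, the floor may be deleted from (3). Then (4) holds with probability at least $1-\delta-SN\eta/w_{\min}$.*

The proof rests on three lemmas. In the first two, $\eta\in(0,1/2]$, $L\ge\log(2/\eta)$ and $\tau\in(0,1]$.

**Lemma 1.** *Let $A$ be a Borel subset of the unit sphere of $\mathbb R^n$, and let $F$ be a uniformly random subspace of dimension $m$, where $1\le m\le n$. Then*

$$
\Pr\left(\Big|\log\frac{\nu_F(A)+\eta}{\nu_n(A)+\eta}\Big|>\tau\right)\le2e^{-c\tau^2m/L^2}.
$$

**Lemma 2.** *Let $A\subset\mathbb R^D$ be a Borel set of standard Gaussian measure $p$. Let $G\in\mathbb R^{D\times m}$ have independent standard Gaussian entries. Then*

$$
\Pr\left(\Big|\log\frac{\nu_m\{u:Gu\in A\}+\eta}{p+\eta}\Big|>\tau\right)\le2e^{-c\tau^2m/L^2}.
$$

**Lemma 3.** *Let $q,q'$ be distributions with the same finite support. If the values of $\log(q/q')$ lie in an interval of length $2a$, then $\sum_xq(x)^2/q'(x)\le e^{a^2}$.*

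Lemma 1 is a version, with a floor, of the subspace sampling theorem of Klartag & Regev, and we follow their iteration over hyperplanes. Lemma 2 says that a pool is accurate for any bucket chosen independently of it. Lemma 3 is a standard bounded-range estimate from differential privacy (see Cesar & Rogers, 2021).

To handle adaptivity, we split the pool into two orthogonal halves at random, in the analysis only. The run is independent of the split, so by Lemma 1 each half agrees with the whole pool to within $\tilde O(M^{-1/2})$. By Lemma 3, changing measure to a run driven by the second half alone costs a factor $\exp(\tilde O(S/M))$, for constant $\beta$. In that run the first half is independent of the design, so by Lemma 2 it is inaccurate with probability only $\exp(-\tilde\Omega(M))$. The second exponent dominates once $M^2$ exceeds $S$ by logarithmic factors. Appendix A.2 gives the details.

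**Corollary 1 (NRFS).** *Suppose each $\mathcal C_t$ contains an unevaluated point. In Theorem 1, take $S=T$, $w_t(x)=\mathbf 1\{x\notin X_t\}$, $\beta=L/\varepsilon$ and $M\ge CL^{7/2}\sqrt T/\varepsilon^2$. With probability at least $1-2\delta$, every $t\le T$ satisfies*

$$
p_t(x_t)+\eta\ \ge\ e^{-3\varepsilon}\max_{x\in\mathcal C_t\setminus X_t}\big(p_t(x)+\eta\big).
$$

*Proof.* Consider the unevaluated points at which $\hat p_t+\eta$ is below $e^{-\varepsilon}$ times its maximum over unevaluated points. Their total $q_t$-mass is at most $Ne^{-\beta\varepsilon}\le\delta/T$. Take a union bound over $t$ and apply (4) twice. □

## 4 Search behavior and regret

### 4.1 Search behavior of small pools

When $x_1,\dots,x_T$ lists the individual evaluations, write $R_T=\sum_{t\le T}\big(f^*(x_t)-\min_{\mathcal C_t}f^*\big)$.

**Theorem 2.** *Run the Thompson rule with a pool of size $M$. Draw the objective and the noise from the surrogate model.*

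*(a) For all $M\ge1$, $T\ge2$ and $\lambda\in[0,1]$, there are an integer $d\le CM^2\log^2T$, a prior of rank at most $d+1$ with $|\mu|\le1$ and $k(x,x)\le1$, and deterministic disjoint candidate sets of at most four points, with the following property. With probability at least $2/3$, every round $d<t\le T$ has a candidate with*

$$
p_t(x)\ge1/15\qquad\text{and}\qquad\hat p_t(x)\le1/(10T).
$$

*Moreover, $\mathbb ER_T\ge c(T-d)$.*

*(b) For all sufficiently large $M$, there are a noise-free model with one fixed candidate set of at most $M^C$ points and a round $t\le CM^2$ such that, with probability at least $1/2$, the total variation distance between $\hat p_t$ and $p_t$ is at least $1/100$.*

Thus the factor $\sqrt S$ in Theorem 1 cannot be replaced by a smaller power of $S$, even without noise and on a fixed design space.

The cause is a small drift. Each selection correlates the next update with the pool's own fluctuation, which shrinks the pool's spread while the posterior barely changes. The effect resembles inbreeding in ensemble Kalman filters (Houtekamer & Mitchell, 1998) and adaptive attacks on norm sketches (Ben-Eliezer et al., 2020). Here it needs no adaptive adversary.

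### 4.2 Regret

Assume $\lambda=1$, independent $\mathcal N(0,1)$ observation noise, $|\mu|\le1$ and $k(x,x)\le1$. Let $\gamma_T$ be the supremum of $\frac12\log\det(I+k(X,X))$ over lists $X$ of $T$ points (Srinivas et al., 2012). Fix $\Gamma\ge\max\{1,\gamma_T\}$.

**Theorem 3.** *Use either*

- *the Thompson rule on deterministic candidate sets, with $M\ge C\sqrt T\log^3(NT)$, or*
- *the block rule on one fixed candidate set, with $M\ge C\sqrt\Gamma\log^3(NT)$.*

*(a) If $f^*\sim\mathcal{GP}(\mu,k)$, then $\mathbb ER_T\le C\sqrt{T\Gamma\log(NT)}$.*

*(b) If $f^*$ is fixed and $f^*-\mu$ has RKHS norm at most $1$, multiply the residuals in (2) by $b=1+\sqrt{2\Gamma+6\log(NT)}$. Then $\mathbb ER_T\le Cb\sqrt{T\Gamma\log(NT)}$.*

Part (a) is the familiar Bayesian bound for exact Thompson sampling (Russo & Van Roy, 2014). In a linear model, $\gamma_T\le\frac d2\log(1+T)$. For polynomially many fixed arms, part (b) therefore gives regret $\tilde O(d\sqrt T)$ from $\tilde O(\sqrt d)$ ensemble members. Li et al. (2025) and Hwang & Oh (2026) obtain this rate from $\tilde O(d)$ members.

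Theorems 2(a) and 3 also locate the threshold for regret. Fix $0<\alpha<1/2$. On the instance built for $M=\lfloor T^{1/2-\alpha}\rfloor$, that pool has regret $\Omega(T)$, while a pool of size $\tilde O(\sqrt T)$ has regret $\tilde O(T^{1-\alpha})$.

## 5 Conclusion & Future Research

Up to logarithmic factors, a randomly recombined pool of $M$ functions represents the optimizer distribution for $M^2$ adaptive decisions, and in general for no longer. Our lower bound concerns the Thompson rule. We have not shown that the block rule needs $\sqrt{\gamma_T}$ draws, and we have not optimized the logarithms. It also remains open whether an explicit correction for the drift can extend the life of a pool beyond $M^2$ decisions.

## A Appendix

### A.1 Proof of Lemmas

#### A.1.1 Proof of Lemma 1

We use Theorem 5.1 of Klartag & Regev (2011). For a Borel set $A$ with $\nu_n(A)>0$, a uniformly random hyperplane $H$ through the origin, and $0<y<1$,

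$$
\Pr\left(\Big|\frac{\nu_H(A)}{\nu_n(A)}-1\Big|\ge y\right)\le C\exp\left(-\frac{cny}{\log(2/\nu_n(A))}\right).\tag{5}
$$

**One hyperplane.** For an arbitrary Borel set $A$, put $R=(\nu_H(A)+\eta)/(\nu_n(A)+\eta)$ and $Y=\log R$. Then $\mathbb ER=1$ and $|Y|\le L$.

If $\nu_n(A)\ge\eta$, then $|R-1|$ is at most the relative error in (5). Otherwise choose a set $B$ disjoint from $A$ with $\nu_n(B)=\eta$. Then $|R-1|$ is at most the sum of the relative errors for $A\cup B$ and $B$, both of which have measure at least $\eta$. In either case, $\Pr(|R-1|\ge y)\le Ce^{-cny/L}$ for $0<y<1$.

For $0<y\le1$, the event $|Y|\ge y$ implies $|R-1|\ge y/2$. So, with $\alpha=cn/L$ for a suitable $c$, the variable $W=\alpha\min\{|Y|,1\}$ satisfies $\Pr(W\ge z)\le Ce^{-z}$ for all $z>0$.

Let $1\le|s|\le\alpha/(2L)$, so that $1\le L\le\alpha/2$. Considering $|Y|\le1$ and $1<|Y|\le L$ separately gives

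$$
|sY|\le W/2,\qquad |Y|\le(W+W^2)/\alpha.
$$

Since $\mathbb Ee^Y=1$ and $|e^z-1-z|\le z^2e^{|z|}/2$,

$$
\begin{aligned}
\mathbb Ee^{sY}-1&=\mathbb E\big[(e^{sY}-1-sY)-s(e^Y-1-Y)\big]\\
&\le s^2\,\mathbb E\big[Y^2e^{|sY|}\big]
\le\frac{s^2}{\alpha^2}\,\mathbb E\big[(W+W^2)^2e^{W/2}\big]\le\frac{Cs^2L^2}{n^2}.
\end{aligned}\tag{6}
$$

**Iteration.** Generate $F$ by passing to a uniformly random hyperplane $n-m$ times. The logarithm $Y_F$ in the lemma is the sum of the one-step logarithms. Bound (6) is uniform in the set, so it applies conditionally at each step. Since $\sum_{j>m}j^{-2}\le1/m$, there are constants $c_1,C_1$ with

$$
\mathbb Ee^{sY_F}\le\exp(C_1s^2L^2/m)\qquad\text{for }1\le|s|\le c_1m/L^2.
$$

Take $s=\min\{c_1,1/(2C_1)\}\,\tau m/L^2$. If $s\ge1$, Markov's inequality at $\pm s$ gives $\Pr(|Y_F|>\tau)\le2e^{-s\tau/2}$. If $s<1$, this bound exceeds $1$ and holds trivially. □

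#### A.1.2 Proof of Lemma 2

Let $G_n\in\mathbb R^{D\times n}$ be standard Gaussian, and let $U\in\mathbb R^{n\times m}$ be an independent uniformly random orthonormal frame. Then $G_nU$ has the law of $G$. Conditionally on $G_n$, apply Lemma 1 to $A_n=\{u:G_nu\in A\}$ and the range of $U$. This proves the claim with $\nu_n(A_n)$ in place of $p$.

Given $G_n$ and $u\sim\nu_n$ with $n>D$, the vector $G_nu$ has the law of $(G_nG_n^\top/n)^{1/2}\sqrt n\,(u_1,\dots,u_D)^\top$. As $n\to\infty$, we have $G_nG_n^\top/n\to I$, and the density of $\sqrt n\,(u_1,\dots,u_D)$ converges locally uniformly to the standard Gaussian density. By Scheffé's lemma, $\nu_n(A_n)\to p$ in probability. The set $\{y:|y|>\tau\}$ is open, so the bound passes to the limit. □

#### A.1.3 Proof of Lemma 3

Put $\ell=\log(q/q')$. Hoeffding's lemma gives $0=\log\mathbb E_qe^{-\ell}\le-\mathbb E_q\ell+a^2/2$ and $\log\mathbb E_qe^{\ell}\le\mathbb E_q\ell+a^2/2$. Add the two inequalities. □

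### A.2 Proof of Theorem 1

**Reduction.** Condition on the external randomness, including the objective and the observation noise. There are then finitely many possible sequences $(x_1,\dots,x_S)$, involving finitely many points and evaluations. We may therefore represent pool member $j$ by a standard Gaussian vector $g_j\in\mathbb R^D$, for some finite $D$.

On $\mathcal C_t$ we have $h_{t,j}=A_tg_j$, where $A_tA_t^\top=k_t(\mathcal C_t,\mathcal C_t)$. The matrix $A_t$, the weights $w_t$ and the Borel map

$$
\psi_t(g)=\arg\min_{\mathcal C_t}(\mu_t+A_tg)
$$

depend only on $x_1,\dots,x_{t-1}$. The value $p_t(x)$ is the Gaussian measure of $\psi_t^{-1}(x)$. We use no other property of $\psi_t$. In particular, the theorem remains true if the residuals in (1) and (2) are multiplied by the same constant.

For a matrix $H$ with $D$ rows and $m$ columns, define $p_t^H(x)=\nu_m\{u:\psi_t(Hu)=x\}$. Define $q_t^H$ from $p_t^H$ by (3). With $G=(g_1,\dots,g_M)$, we have $\hat p_t=p_t^G$. We use the metric

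$$
\mathrm d(p,p')=\max_x\Big|\log\frac{p(x)+\eta}{p'(x)+\eta}\Big|.
$$

**Two laws.** Let $O$ be a uniformly random orthogonal $M\times M$ matrix, independent of $G$. Split $GO=(G_1,G_2)$ into blocks of $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$ columns. These blocks are independent standard Gaussian matrices.

Define two laws for $(G,O,x_1,\dots,x_S)$ with this same marginal for $(G,O)$. Under $\mathbb P$, each $x_t$ is drawn from $q_t^G$, as in the actual run. Under $\mathbb Q$, it is drawn from $q_t^{G_2}$.

Choose $c_0$ so that, for either block size, the bounds in Lemmas 1 and 2 are at most $2\exp(-c_0\tau^2M/L^2)$. Put $\kappa^2=2L^3/(c_0M)$. Take the constant in the theorem large enough that

$$
M\ge\frac{16L^3}{c_0\varepsilon^2},\qquad M\ge\frac{4\beta L^{5/2}\sqrt S}{c_0\varepsilon}.
$$

These inequalities give

$$
\kappa\le\frac\varepsilon2,\qquad\frac{c_0\varepsilon^2M}{4L^2}\ge S\beta^2\kappa^2+2L.\tag{7}
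$$

**Step 1: under $\mathbb P$, both halves agree with the pool.** For $i=1,2$, let

$$
\mathcal A_i=\{\mathrm d(p_t^G,p_t^{G_i})\le\kappa\text{ for all }t\le S\}.
$$

Under $\mathbb P$, the matrix $O$ is independent of $(G,x_1,\dots,x_S)$. Condition on the latter. Then $p_t^{G_i}(x)$ is the measure of the fixed set $\{u:\psi_t(Gu)=x\}$ within a uniformly random subspace. Lemma 1 and a union bound give

$$
\mathbb P(\mathcal A_i^c)\le2NSe^{-2L}\le\delta/8,
$$

where we used $e^{-L}=\eta\delta/(NS)\le1/8$.

**Step 2: under $\mathbb Q$, the first half is accurate.** Let

$$
\mathcal B=\{\mathrm d(p_t^{G_1},p_t)>\varepsilon/2\text{ for some }t\le S\}.
$$

Under $\mathbb Q$, the matrix $G_1$ is independent of $(x_1,\dots,x_S)$. By Lemma 2,

$$
\mathbb Q(\mathcal B)\le2NS\exp\big(-c_0\varepsilon^2M/(4L^2)\big).
$$

**Step 3: change of measure.** Both $q_t^G$ and $q_t^{G_2}$ have support $\{w_t>0\}$, so

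$$
\Lambda=\frac{d\mathbb P}{d\mathbb Q}=\prod_{t\le S}\frac{q_t^G(x_t)}{q_t^{G_2}(x_t)}.
$$

The event $\mathrm d(p_t^G,p_t^{G_2})\le\kappa$ is determined by $(G,O,x_1,\dots,x_{t-1})$. On it, the values of $\log(q_t^G/q_t^{G_2})$ lie in an interval of length $2\beta\kappa$. Integrating out $x_S,\dots,x_1$ in turn and applying Lemma 3 each time yields

$$
\mathbb E_{\mathbb Q}[\Lambda^2\mathbf 1_{\mathcal A_2}]=\mathbb E_{\mathbb P}[\Lambda\mathbf 1_{\mathcal A_2}]\le e^{S\beta^2\kappa^2}.
$$

By Cauchy–Schwarz and (7),

$$
\mathbb P(\mathcal A_2\cap\mathcal B)^2\le e^{S\beta^2\kappa^2}\,\mathbb Q(\mathcal B)\le2NSe^{-2L}\le\delta^2/4.
$$

Thus $\mathcal A_1\cap\mathcal B^c$ has $\mathbb P$-probability at least $1-3\delta/4$. On this event the triangle inequality gives (4).

**Deleting the floor.** Suppose $\beta=1$ and $w_t\in[w_{\min},1]$. Rule (3) is then a mixture that uses the rule without a floor with probability

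$$
\frac{\sum_xw_t(x)\hat p_t(x)}{\sum_xw_t(x)(\hat p_t(x)+\eta)}\ge1-\frac{N\eta}{w_{\min}}.
$$

The two runs can therefore be coupled to agree except with probability $SN\eta/w_{\min}$. □

### A.3 Proof of Theorem 2

#### A.3.1 A collapsing process

Both constructions reduce to one process. Fix $a\in(0,1]$ and $\lambda'\in[1,5]$, and set

$$
\theta=\frac{a^3}{100M},\qquad d_0=\lceil2\cdot10^6M^2/a^4\rceil.
$$

Let $z_0\sim\mathcal N(0,I_M)$. For $t\le d_0$, let $u_t\sim\nu_M$ be independent of the past. Let $\xi_t\in\mathbb R^M$ satisfy

$$
\mathbb E[\xi_t\mid\text{past},u_t]=c_tu_t\ \text{ with }c_t\ge\sqrt{2/\pi},\qquad
\mathbb E[\|\xi_t\|^2\mid\text{past},u_t]\le2\lambda'M.\tag{8}
$$

Independently of these vectors, draw $Z\sim\mathcal N(0,1)$ and independent $\mathcal N(0,\lambda')$ disturbances. Starting from $m_0=0$ and $v_0=1$, set

$$
r_t=\mathbf 1\{a+m_{t-1}+\langle z_{t-1},u_t\rangle/v_{t-1}<0\},\qquad
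z_t=z_{t-1}+\frac\theta{\lambda'}r_t\xi_t.\tag{9}
$$

Then observe $\theta r_t(Z+a)$ plus the $t$-th disturbance. The posterior of $Z$ is $\mathcal N(m_t,1/v_t)$, where $v_t=1+\theta^2\sum_{i\le t}r_i/\lambda'$. Let $\pi_t$ be the conditional probability that $r_{t+1}=1$, given the process up to time $t$.

**Lemma 4.** *There is a deterministic $d<d_0$ such that, with probability at least $3/4$,*

$$
\max_{t\le d}|m_t|\le a/2,\qquad\max_{t\le d}\theta\|z_t\|\le1,\qquad v_d\le2,\qquad\pi_d\le1/200.\tag{10}
$$

*Proof.* Let $\rho$ be the first $t$ with $|m_t|>a/2$. If $t\le\rho$ and $r_t=1$, then $\langle z_{t-1},u_t\rangle\le-a/2$. So, on $\{t\le\rho\}$, (8) gives

$$
\mathbb E\big[\|z_t\|^2-\|z_{t-1}\|^2\mid\text{past},u_t\big]
\le\frac{\theta r_t}{\lambda'}\big(-a\sqrt{2/\pi}+2\theta M\big)\le-\frac{\theta a}{2\lambda'}r_t.
$$

Hence $\|z_{t\wedge\rho}\|^2$ is a nonnegative supermartingale with initial mean $M$, and

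$$
\mathbb E\sum_{t\le d_0\wedge\rho}r_t\le\frac{2\lambda'M}{\theta a}\le\frac{1000M^2}{a^4}.\tag{11}
$$

By averaging over $t$, some $d<d_0$ has $\mathbb E[\pi_d\mathbf 1\{\rho>d\}]\le1/2000$. The first bound in (11) also gives $\mathbb E(v_{d\wedge\rho}-1)\le2\theta M/a=a^2/50$. The process $m_t^2+1/v_t$ is the conditional expectation of $Z^2$, so

$$
\mathbb Em_{d\wedge\rho}^2=\mathbb E(1-1/v_{d\wedge\rho})\le a^2/50.
$$

Markov's inequality now gives

$$
\Pr(\rho\le d)\le0.08,\qquad\Pr(v_{d\wedge\rho}>2)\le0.02,\qquad\Pr(\rho>d,\ \pi_d>1/200)\le0.1.
$$

The maximal inequality gives $\Pr(\max_t\theta\|z_{t\wedge\rho}\|>1)\le\theta^2M\le10^{-4}$. These four probabilities sum to less than $1/4$. □

#### A.3.2 Part (a)

Take $a=(72\log(10T))^{-1/2}<0.07$ and $\lambda'=1+4\lambda$. Let $Z,Y_1,Y_2,\dots$ be independent standard Gaussians. In the first phase, round $t$ offers four new candidates with values

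$$
f^*(t,s,r)=\tfrac12\big[sY_t+\theta r(Z+a)\big],\qquad s\in\{-1,1\},\ r\in\{0,1\}.
$$

Twice the observation equals $\theta r_t(Z+a)$ plus an $\mathcal N(0,\lambda')$ disturbance.

Let $z_0,g_t,\bar e_t\in\mathbb R^M$ collect the pool's copies of $Z$, of $Y_t$ and of the $t$-th noise variable. Let $u_t$ be the combination used in round $t$. After $t$ observations, the pool's residual vector for $Z$ is

$$
z_0-\frac{\theta}{\lambda'v_t}\sum_{i\le t}r_i(s_ig_i+\theta z_0+2\bar e_i)
=\frac1{v_t}\Big(z_0+\frac\theta{\lambda'}\sum_{i\le t}r_i\xi_i\Big),
\qquad\xi_i=-s_ig_i-2\bar e_i.\tag{12}
$$

Before round $t$, the variable $Y_t$ has posterior mean zero and residual vector $g_t$. The Thompson rule therefore chooses $s_t=-\operatorname{sign}\langle g_t,u_t\rangle$ and chooses $r_t$ by (9).

The vectors $g_t$ and $\bar e_t$ have not been used before. Hence $\xi_t$ has conditional mean $\sqrt{2/\pi}\,u_t$ and conditional second moment $\lambda'M$. By symmetry of $Y_t$, the disturbances are independent of the pool and the $u_t$. So Lemma 4 applies. End the first phase at the time $d\le CM^2\log^2T$ that it provides.

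Each later round offers two new candidates with values $\frac12r(Z+1)$, for $r\in\{0,1\}$. Choosing $r=0$ changes neither the posterior nor the residuals.

For $u\sim\nu_M$, the first coordinate $u^{(1)}$ has second moment $1/M$ and fourth moment at most $3/M^2$. The Paley–Zygmund inequality and symmetry give $\Pr(u^{(1)}<-1/(2\sqrt M))\ge3/32$. On (10) we must therefore have $\|z_d\|/v_d\le3a\sqrt M$, since otherwise $\pi_d\ge3/32$.

Now use the spherical tail bound $\Pr(u^{(1)}<-y)\le e^{-My^2/2}$. On (10), the pool probability of $r=1$ in the second phase is at most

$$
\nu_M\{u:\langle z_d,u\rangle/v_d<-1/2\}\le e^{-1/(72a^2)}=\frac1{10T}.
$$

Its exact PO is $\Phi(-(1+m_d)\sqrt{v_d})\ge\Phi(-1.5)>1/15$, where $\Phi$ is the standard normal distribution function.

With probability at least $\frac34\cdot\frac9{10}>\frac23$, (10) holds and the second phase never selects $r=1$. This proves the first claim. Given the first phase, that event is independent of $Z$. On it, $Z<-2$ has conditional probability at least $\Phi(-3)$, and then every later round costs at least $1/2$. Hence $\mathbb ER_T\ge\frac13\Phi(-3)(T-d)$. □

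#### A.3.3 Part (b)

Take $a=\lambda'=1$, $n=d_0^{24}$ and $\ell=\sqrt{\log n}$. The fixed candidate set has $4n$ points, with

$$
f^*(i,s,r)=sY_i+\theta r(Z+1),\qquad i\le n,\ s\in\{-1,1\},\ r\in\{0,1\}.
$$

All $o(1)$ terms refer to $M\to\infty$.

**An auxiliary run.** First restrict every selection to indices $i$ not yet used. Then $i_t$ maximizes $|\langle g_i,u_t\rangle|$ over unused indices. Call the maximum $H_t$, and put $\xi_t=-s_tg_{i_t}$, so that $\langle\xi_t,u_t\rangle=H_t$. The calculation (12) again gives (9). The sequence $(i_t,s_t)$ depends only on the $g_i$ and $u_t$. Hence the disturbances $s_tY_{i_t}$ are independent standard Gaussians, independent of the pool and the $u_t$.

With probability $1-o(1)$, for all $j<t\le d_0$,

$$
\ell\le H_j,H_t\le2\ell,\qquad|\langle u_j,u_t\rangle|\le1/4.\tag{13}
$$

The upper bounds follow from union bounds. For the lower bound, the number of indices with $|\langle g_i,u_t\rangle|\ge\ell$ is binomial with mean at least $c\sqrt n/\ell$. It therefore exceeds $d_0$ with probability $1-o(1/d_0)$.

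Given the earlier $u_j$, $i_j$, $s_j$ and $\xi_j$, the unused $g_i$ are independent Gaussians conditioned on $|\langle g_i,u_j\rangle|\le H_j$ for all $j<t$. Given also $u_t$ and $H_t$, the vector $\xi_t$ thus has the law of $H_tu_t+\zeta_t$ conditioned on these same constraints, where $\zeta_t$ is standard Gaussian on $u_t^\perp$. If (13) holds up to time $t$, each constraint fails for the unconditioned vector with probability at most $e^{-\ell^2/8}=d_0^{-3}$.

We can therefore couple $\xi_t$, step by step, to $\xi_t'=H_t'u_t+\zeta_t$, where $H_t'$ is $H_t$ clipped to $[\ell,2\ell]$ and $\zeta_t$ is unconditioned. The two sequences agree up to time $d_0$ with probability $1-o(1)$. For large $M$ we have $4\le4\ell^2\le M$, so $\xi_t'$ satisfies (8). By Lemma 4, the auxiliary run satisfies (10) with probability at least $3/4-o(1)$.

**The actual run.** A recombined function has the form $s\tilde Y_i+\theta r(\tilde Z+1)$ and interpolates the data. So every used index satisfies

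$$
|\tilde Y_i|\le|Y_i|+\theta|Z|+\theta|\tilde Z|.
$$

On (10), $\theta|\tilde Z|\le2$. With probability $1-o(1)$, we also have $\theta|Z|\le1$ and $|Y_{i_t}|\le\ell/2$ for all $t\le d_0$. For large $M$, every used index then has $|\tilde Y_i|<\ell\le H_t$ and is not selected. The actual and auxiliary runs therefore coincide through round $d$, and satisfy (10), with probability at least $3/4-o(1)$.

The minimizer of such a function has $r=1$ exactly when $\tilde Z+1<0$. In round $d+1$, the set $\{r=1\}$ thus has pool probability $\pi_d\le0.005$. Its exact probability is at least $\Phi(-1.5\sqrt2)>0.016$. □

### A.4 Proof of Theorem 3

Put $J=NT$ and $B=2\log J$, and set $b=1$ in part (a). Here $t$ indexes decisions, and $n_t=n_t(x_t)$ is the block length. For the Thompson rule, $n_t(\cdot)\equiv1$. We count the last block in full, which can only increase the regret and gives $\sum_tn_t\le2T$.

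**Number of decisions.** Over any initial sequence of blocks with total length at most $T$, the chain rule for determinants gives

$$
\sum_t\log\big(1+n_t\sigma_t(x_t)^2\big)\le2\Gamma.
$$

For the Thompson rule this implies $\sum_t\sigma_t(x_t)^2\le3\Gamma$. For the block rule, every block has $n_t\sigma_t(x_t)^2\le2$, and every block except the last has $n_t\sigma_t(x_t)^2\ge1$. There are thus at most $4\Gamma$ blocks. In both cases, Cauchy–Schwarz gives

$$
\sum_tn_t\sigma_t(x_t)\le4\sqrt{T\Gamma}.\tag{14}
$$

**Good decisions.** Apply Theorem 1 with residuals multiplied by $b$, and with $\varepsilon=\log2$, $\delta=J^{-3}$, $\eta=J^{-5}$ and $w_{\min}=1/T$. Take $S=T$ for the Thompson rule and $S=\min\{T,\lfloor4\Gamma\rfloor\}$ for the block rule, padding the run with dummy decisions if needed. Since $L\le9\log J$, the assumed pool sizes suffice. Except with probability $2J^{-3}$, every decision satisfies

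$$
\hat p_t\le2p_t+\eta,\qquad p_t\le2\hat p_t+\eta.\tag{15}
$$

In part (b), apply Theorem 2 of Abbasi-Yadkori et al. (2011) to the kernel features of the finitely many candidates. In our normalization it states that, with probability at least $1-\delta$, for all $t$ and all candidates $x$,

$$
|f^*(x)-\mu_t(x)|\le\Big(1+\sqrt{\log\det(I+k(X_t,X_t))+2\log(1/\delta)}\Big)\sigma_t(x).
$$

The right side is at most $b\sigma_t(x)$.

Call a decision *good* if (15) holds and, in part (b), $|f^*-\mu_t|\le b\sigma_t$ on the candidates. Let $\mathcal H_t$ be generated by the pool and the data before decision $t$. Goodness is $\mathcal H_t$-measurable.

Let $\Omega$ be twice the maximum of $|f^*|$ over all candidates. Then $\mathbb E\Omega^2\le8J$. Runs containing a decision that is not good contribute at most $T\sqrt{8J\cdot3J^{-3}}\le5$ to $\mathbb ER_T$.

**One good decision.** Drop the index $t$ from $\mu_t,\sigma_t,p_t$ and $\hat p_t$, and take all minima over $\mathcal C_t$. Put $\Delta(x)=\mathbb E[f^*(x)-\min f^*\mid\mathcal H_t]\ge0$. Draw a fresh $h\sim\mathcal{GP}(0,k_t)$ and let $\tilde x$ minimize $\tilde f=\mu+bh$, so that $\tilde x\sim p$. Splitting each $|h(x)|$ at the level $\sqrt B\sigma(x)$ gives

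$$
V:=\mathbb E_h|h(\tilde x)|\le\sqrt B\sum_xp(x)\sigma(x)+Ne^{-B/2}=\sqrt B\sum_xp(x)\sigma(x)+\frac1T.
$$

The next two estimates follow Russo & Van Roy (2014) and Abeille & Lazaric (2017), respectively.

In part (a), $\tilde f$ has the conditional law of $f^*$. Hence $\sum_xp(x)\Delta(x)=\mathbb E_h[\mu(\tilde x)-\tilde f(\tilde x)]\le V$.

In part (b), $\mathbb E_h\min\tilde f\le\min\mu$, so $\mathbb E_h\mu(\tilde x)\le\min\mu+bV$. With probability at least $\Phi(-1)>1/7$, the value of $\tilde f$ at the true optimizer is at most $\min f^*$. On that event,

$$
\min\mu-\min f^*\le\mu(\tilde x)-\tilde f(\tilde x)\le b|h(\tilde x)|.
$$

Therefore $\min\mu-\min f^*\le7bV$. Together with $f^*\le\mu+b\sigma$, this gives $\sum_xp(x)\Delta(x)\le8bV+b\sum_xp(x)\sigma(x)$.

In both parts, then, $\sum_xp(x)\Delta(x)\le9b\sqrt B\sum_xp(x)\sigma(x)+8b/T$. Using both inequalities in (15), together with $\eta N\le1/T$,

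$$
\sum_x\hat p(x)\Delta(x)\le36b\sqrt B\sum_x\hat p(x)\sigma(x)+\frac{34b\sqrt B}{T}+\eta N\,\mathbb E[\Omega\mid\mathcal H_t].\tag{16}
$$

**Summation.** The rule selects $x$ with probability proportional to $\hat p(x)/n_t(x)$. So every $\mathcal H_t$-measurable function $\varphi$ satisfies

$$
\mathbb E[n_t\varphi(x_t)\mid\mathcal H_t]=\mathbb E[n_t\mid\mathcal H_t]\sum_x\hat p(x)\varphi(x).
$$

Given $\mathcal H_t$, the selection is independent of $f^*$, so the conditional expected regret of the block is $\mathbb E[n_t\Delta(x_t)\mid\mathcal H_t]$. Multiply (16) by $\mathbb E[n_t\mid\mathcal H_t]$, sum over good decisions and take expectations. Using (14), $\sum_tn_t\le2T$ and $\eta NT^2\,\mathbb E\Omega\le1$, we obtain

$$
\mathbb ER_T\le144\,b\sqrt{BT\Gamma}+68\,b\sqrt B+6\le Cb\sqrt{T\Gamma\log(NT)}.\qquad\square
$$
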